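# Hybrid PRM Sampling When Milestones Affect Later Rewards: Nearly Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hsu, Sánchez-Ante and Sun proved that an adaptive combination of samplers for probabilistic roadmap (PRM) planning is competitive against its best component. Their proof assumes that inserting a milestone does not significantly affect later rewards. We remove this assumption and strengthen the benchmark, keeping their connection rule and reward. Consider $K$ samplers with fixed, unknown densities in $\mathbb R^d$, a known budget $n$, and known fixed costs between $1$ and $\sqrt n$. We construct a hybrid sampler whose expected reward is within $O(K^2n\ln\ln n/\sqrt{\ln n})$ of that of every sampling policy run on its own roadmap. These policies include all fixed-weight hybrids and all adaptive policies that know the environment. The constant depends only on $d$ and the number $M$ of neighbors tried. For $M\ge2$ and $d\ge4$, every policy loses $\Omega(n/(\sqrt{\ln n}\,\ln\ln n))$ on some instance, even against the better of two samplers. The budget counts sampling and collision checking. Our sampler's other computations are not polynomial-time.

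**Index Terms—** motion planning, probabilistic roadmaps, hybrid sampling, policy regret.

## I. INTRODUCTION

A PRM planner [2] represents a robot's free space by a graph on randomly sampled configurations, called milestones. The quality of the graph depends on the sampler, and the best sampler varies with the environment. Hsu, Sánchez-Ante and Sun [1] therefore proposed choosing among $K$ samplers on-line. They reward a milestone if it starts a new connected component or merges existing ones. For a parameter $\gamma\in(0,1]$, their main theorem states that

$$\hat R-R\le(e-1)\gamma\hat R+\frac{K\ln K}{\gamma},\tag{1}$$

where $R$ and $\hat R$ are the expected total rewards of the hybrid sampler and of its best component.

This guarantee has two limitations, both noted in [1]. First, it assumes that a new milestone has no significant effect on later rewards, and it is claimed only for a small number of steps. Over a whole run the effect is essential, since a milestone's reward is determined by the milestones before it. Second, the benchmark is a single sampler. Competing with fixed-weight combinations was left open.

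We address both limitations for samplers with fixed densities and known fixed costs in $[1,\sqrt n]$, where $n$ is the budget. Let $R^*$ be the largest expected reward of any policy that knows the environment and the densities and builds its own roadmap. We give a new hybrid sampler for which

$$R^*-R=O\!\left(\frac{K^2\,n\ln\ln n}{\sqrt{\ln n}}\right)\tag{2}$$

in every environment. The constant depends on the dimension $d$ and the number $M$ of neighbors tried.

The rate in (2) is much slower than the $\sqrt n$ rate obtained by tuning (1). We show that this is unavoidable once the assumption is dropped. For $K=2$, $M\ge2$ and $d\ge4$, no policy can improve (2) by more than a factor of order $(\ln\ln n)^2$, even with $\hat R$ in place of $R^*$.

Our sampler forecasts rewards. It spends a small part of the budget on pilot milestones, builds small versions of many candidate roadmaps from them, and extrapolates their rewards to full size.

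Section II discusses related work, and Section III fixes the model. Section IV describes the sampler, and Section V proves (2). Section VI proves the lower bound. Section VII lists open questions.

## II. RELATED WORK

Adaptive selection of samplers has been developed further in [4], [5], [6]. The bandit theory behind (1), due to Auer et al. [3], has also advanced. Rangi et al. [7] treat adversarial rewards and costs under a budget, and Zhang [8] obtains minimax-optimal first-order regret. Such bounds compare actions on one common reward sequence. They do not compare the different roadmaps that different policies would build.

The latter comparison is called policy regret. It is linear in the worst case when rewards depend arbitrarily on the past [9]. Positive results assume, for example, bounded memory [9], [11] or separate monotone reward curves for the actions [10]. The discovery problem of Bubeck et al. [12] is close in spirit, but its guarantees need sources that do not overlap. Roadmap rewards have unbounded memory, may rise or fall, and couple the samplers. We know of no earlier $o(n)$ bound for them, even against the best single sampler.

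Several of our tools are borrowed. Forecasting from a small sample goes back to Good and Toulmin [13], and Orlitsky et al. [14] determined its range for counting species. Stable extrapolation of analytic functions is studied in [15], and interpolation with Blaschke products is classical. Exploring only small components is the idea of Chazelle et al. [16]. The cone argument is due to Stone [17], and the local structure of on-line nearest-neighbor graphs is studied by Penrose [18].

Klusowski and Wu [19] estimate the number of components of a fixed graph from a vertex sample, and identify high degrees and long cycles as the obstacles. Our lower bound combines their long-cycle idea with moment matching, as used by Wu and Yang [20].

## III. OVERVIEW OF PRM PLANNING

The configuration space is $\mathbb R^d$ with a norm $|\cdot|$. Two configurations *see* each other if the segment between them lies in the free space $F$.

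Let $Z$ be a sequence of milestones. For $y\in Z$, let $N(y)$ be the set of the $M$ earlier milestones closest to $y$, or all earlier milestones if there are fewer. The planner joins $y$ to the members of $N(y)$ that it sees and that lie within distance $D_{\max}$. The planner in [1] skips edges whose ends are already connected, which gives the same components.

As in [1], a milestone has Type 1, 2 or 3 if it is joined to no component, one component or several components. Types 1 and 3 earn reward 1, and Type 2 earns 0. The total reward $\Phi(Z)$ is thus the number of insertions that change the number of components.

Sampler $S_i$ returns independent draws from a fixed density on $F$. Drawing and inserting one milestone costs a known amount $c_i\in[1,\sqrt n]$. Any additional visibility test between two milestones costs 1. Other computation is free. A *policy* chooses samplers adaptively, inserts every milestone it draws, and spends at most $n$.

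Let $R^*$ be the supremum of the expected reward over all policies for the given instance. Let $\hat R$ be the expected reward of the best sampler run alone. Then $\hat R\le R^*\le n$. Ties between distances have probability zero and are ignored.

We use two elementary facts.

**Edge property.** *Adding or deleting one edge changes the total reward by at most 2.* The edge lowers the number of components by one during an interval of steps, and has no effect at other steps. Only the rewards at the two ends of the interval can change.

**Cone property.** *The space around any point $v$ can be divided into $\kappa\le5^d$ cones such that, if $y,y'$ lie in one cone and $|y'-v|\le|y-v|$, then $|y-y'|<|y-v|$.* By a volume argument, the unit sphere can be divided into at most $5^d$ sets within which all distances are less than 1. For $u,u'$ in one set and $0<a\le b$, we have $|bu-au'|\le(b-a)+a|u-u'|<b$.

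We also use McDiarmid's inequality [21]. Suppose a function of $m$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(mc^2))$.

## IV. HYBRID SAMPLING BY FORECASTING

Put

$$\lambda=\ln n,\quad \Lambda=\lceil\sqrt\lambda\rceil,\quad L=4M^2\Lambda,\quad B=\lceil n^{0.9}\rceil,\quad n_i=\lfloor n/c_i\rfloor .$$

We assume that $n$ is large in terms of $d$ and $M$, and that $K\le\lambda^{1/4}$. Otherwise (2) follows from $R^*\le n$.

A *schedule* is a sequence $\sigma$ of sampler indices with $B\sum_bc_{\sigma_b}\le n$. There are at most $(K+1)^{n^{0.1}}$ schedules. Given a list of draws from each sampler, let $Z(\sigma,s)$ be the sequence whose $b$th block consists of the next $s$ draws of $S_{\sigma_b}$. Our sampler $S_{\rm for}$ uses small values of $s$ to select a schedule, and then runs it with $s=B$.

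### A. Measuring the performance of a schedule

We replace $\Phi$ by a score whose terms can each be evaluated by looking at few milestones.

First, $S_{\rm for}$ draws $g_i=\lceil n_i/\lambda\rceil$ *landmarks* from each $S_i$. We say that $y$ *reaches* $v\ne y$ if $v$ is closer to $y$ than every landmark is. For a sequence $Z$ of other milestones, the *pruned roadmap* $H$ keeps the roadmap edge from $y$ to $v\in N(y)$ only if $y$ reaches $v$.

For $v,y,y'\in Z$, say that $y'$ *blocks $y$ at $v$* if the following hold:

- both $y$ and $y'$ reach $v$, and they lie in the same cone at $v$;
- $y'$ is earlier than $y$ and closer to $v$.

Blocking at $v$ is a strict partial order. Let $T(v)$ be the set of milestones that reach $v$ and have fewer than $M$ blockers at $v$. By the cone property, every blocker of $y$ is closer to $y$ than $v$ is. Hence $T(v)$ contains all later neighbors of $v$ in $H$.

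Give $v$ the weight $1+|T(v)|$. A set of milestones is *light* if its total weight is at most $\Lambda$, and *heavy* otherwise. A milestone $x$ scores 1 in either of two cases:

1. It has no earlier neighbor in $H$.
2. Just before $x$ is inserted, some light component of $H$ contains some but not all of its earlier neighbors.

Otherwise it scores 0. Let $Y(Z)$ be the total score.

### B. Forecasting the score

Set

$$k=\lfloor\lambda/10\rfloor,\qquad h=\frac{\lceil5L(B-L)/k^2\rceil}{B-L},\qquad z_j=jh,\qquad s_j=L+z_j(B-L)$$

for $1\le j\le k$. The $s_j$ are integers, $z_k<1$, and $s_k=O(B/\sqrt\lambda)$. Define

$$\Pi(z)=\prod_{j=1}^k\frac{z-z_j}{z+z_j-zz_j},\qquad \alpha_j=\frac{\Pi(1)}{(1-z_j)\Pi'(z_j)} .$$

The forecast for $\sigma$ is

$$\hat f_\sigma=\sum_{j=1}^k\alpha_jz_j^L\,Y(Z(\sigma,s_j)).\tag{3}$$

**Algorithm 1.** The hybrid sampler $S_{\rm for}$.

1. Draw $g_i$ landmarks from each $S_i$.
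2. Draw $m_i=\lfloor n_i/B\rfloor s_k$ further milestones from each $S_i$.
3. From the draws of step 2, compute (3) for every schedule. Perform each required visibility test only once.
4. Let $\hat\sigma$ maximize the forecast. Run $\hat\sigma$ with block size $B$, using fresh draws.

All milestones drawn in steps 1, 2 and 4 enter one roadmap. The algorithm halts whenever it cannot afford its next operation.

## V. ANALYSIS

Write $\mathcal E=K^2n\ln\lambda/\sqrt\lambda$. Constants in this section depend only on $d$ and $M$. We show in turn that the score approximates the reward, that schedules approximate all policies, and that the forecasts are accurate. We then account for the pilot.

Give each $S_i$ a *table* of $2n_i$ independent draws, independent of the landmarks. A *run* is an interleaving of initial segments of the tables with total cost at most $n$. Every policy can be simulated by reading the tables, and then it produces a run. For positive integers $s$, let

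$$f_\sigma(s)=\mathbb E\,[\,Y(Z(\sigma,s))\mid\text{landmarks}\,],$$

with the tables extended if necessary.

### A. The score approximates the reward

Let $P$ be a set of $p\le2n$ points, independent of the tables. Call an entry $y$ *disturbed by $P$* if fewer than $M$ earlier entries of its table are closer to $y$ than the nearest point of $P$.

Fix $z\in P$ and consider the first $j$ entries of a table. In each cone at $z$, every entry except the $M$ closest to $z$ has $M$ other entries closer to it than $z$ is. By exchangeability, the $j$th entry is therefore disturbed with probability at most $\min(1,\kappa Mp/j)$. Summing gives

$$\mathbb E\,\#\{\text{disturbed entries}\}\le\kappa MKp\,(1+\ln(2n/p)).\tag{4}$$

This is $O(\mathcal E)$ whenever $p=O(Kn/\sqrt\lambda)$.

Take $P$ to be the landmarks. In every run, an undisturbed entry $y$ reaches all of $N(y)$. By the edge property, pruning changes the reward by at most $2M$ times the number of disturbed entries.

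A milestone's score differs from its reward in $H$ only if it merges two or more heavy components. Each such merger lowers the number of heavy components. That number rises only when a heavy component is formed from milestones that were in no heavy component before. The components so formed are disjoint. So the number of these mergers is at most the total weight divided by $\Lambda$.

To bound the weight, fix an entry $v$ and omit it from its table. Let $y$ be the $j$th entry of table $i$. If $y\in T(v)$ in some run, then two events occur.

- Among the first $j$ entries, consider those that reach $v$ and lie in the cone of $y$ at $v$. Then $y$ is one of the $M$ closest to $v$. By exchangeability, this has probability at most $\kappa M/j$.
- The entry $y$ is closer to $v$ than every landmark in that cone, since otherwise the cone property would prevent $y$ from reaching $v$. By exchangeability with the landmarks of $S_i$, this has probability at most $\kappa/(g_i+1)$.

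Use the second bound for $j\le g_i$ and the first for $g_i<j\le2n_i$. The largest weight of $v$ over all runs then has expectation $O(K\ln\lambda)$. There are at most $2Kn$ entries, so

$$\mathbb E\max_{\text{runs }Z}|\Phi(Z)-Y(Z)|=O(\mathcal E).\tag{5}$$

### B. The score is concentrated

Let $\Gamma$ be the graph on all table entries in which two entries are adjacent if one reaches the other. Call the tables *regular* if $\Gamma$ has maximum degree at most $\lambda^4$.

Fix an entry $v$ and put $r=\lceil\lambda^3\rceil$. Pool the other entries of table $i$ with the landmarks of $S_i$. If $v$ reaches $r$ entries of this table, then the $r$ pooled points closest to $v$ include no landmark. If $r$ entries in one cone reach $v$, the same holds for the $r$ closest pooled points in that cone. By exchangeability, each event has probability at most

$$\left(\frac{2n_i}{2n_i+g_i}\right)^{r}\le e^{-\lambda^2/3}.$$

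Since $K(\kappa+1)r\le\lambda^4$, a union bound shows that the tables are regular with probability at least $1-n^{-2}$.

In any run, the weight of $v$ is determined by its neighbors in $\Gamma$. Its edges in $H$ are determined by the entries within two steps in $\Gamma$. A light component has at most $\Lambda$ vertices. Hence the score of $x$ depends only on the entries within $\rho=\Lambda+3$ steps of $x$, through their positions, their presence in the run and their relative order. For regular tables, a ball of radius $2\rho$ in $\Gamma$ has at most

$$Q=\lambda^{4(2\rho+1)}=n^{o(1)}$$

entries.

Fix landmarks for which the conditional probability of irregular tables is at most $1/n$. This excludes an event of probability at most $1/n$. If two regular sets of tables differ in $u$ entries, their values of $Y(Z(\sigma,s))$ differ by at most $2Qu$. This is because a score can change only within $\rho$ steps of a changed entry in one of the two graphs.

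Extend this function from regular tables to all tables $X$ by

$$\tilde Y(X)=\min\Big\{n,\ \inf_{X'\text{ regular}}\big[Y(X')+2Q\,\mathrm{ham}(X,X')\big]\Big\},$$

where $\mathrm{ham}$ counts differing entries. For $s\le B$, the extension agrees with $Y$ on regular tables and changes by at most $2Q$ per entry. Its mean is within 1 of $f_\sigma(s)$. By McDiarmid's inequality, it deviates from its mean by $n^{0.6}$ with probability at most $\exp(-n^{0.2-o(1)})$. A union bound over schedules and block sizes gives

$$\mathbb E\max_{\sigma,\ s\le B}|Y(Z(\sigma,s))-f_\sigma(s)|\le2n^{0.6}.\tag{6}$$

### C. Schedules approximate adaptive policies

Let $Z_\pi$ be the run of an arbitrary policy $\pi$. Cut each table into consecutive blocks of $B$ entries. Listing the blocks that $\pi$ completes, in order of completion, gives a random schedule $\sigma_\pi$.

An entry is *pending* while it has been drawn but its block is incomplete. At most $KB$ entries are pending at any time. Call a draw a *conflict* if it lies within $2\rho$ steps in $\Gamma$ of an entry that is already pending.

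Condition on the landmarks and on the unordered contents of each table, and suppose that the tables are regular. Given also the past, the next draw from table $i$ is uniform over at least $n_i$ unread entries. It is therefore a conflict with probability at most $KBQ/n_i$. Table $i$ is read at most $n_i$ times, so the expected number of conflicts is at most $K^2BQ$.

Passing from $Z_\pi$ to $Z(\sigma_\pi,B)$ deletes the entries pending at the end. It reverses a pair of entries only if one was pending when the other was drawn. So a score can change only within $\rho$ steps of a deleted entry or a conflict. Consequently,

$$\mathbb E\,|Y(Z_\pi)-Y(Z(\sigma_\pi,B))|\le Q(KB+K^2BQ)+1=n^{0.9+o(1)}.$$

Together with (5) and (6), this yields

$$R^*\le\mathbb E\max_\sigma f_\sigma(B)+O(\mathcal E).\tag{7}$$

### D. The expected score is analytic in the block size

Fix the landmarks and $\sigma$. Give each point of block $b$ an independent uniform time in $(b-1,b)$, and order the points by time. This does not change the law of $Z(\sigma,s)$. Block $b$ now consists of $s$ independent position–time pairs with a common law $\nu_b$.

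We evaluate the score of a point $x$ by a search in which initially only $x$ is revealed. A *query* names a revealed point $v$ and a set $A$ of position–time pairs, both determined by the search so far. It reveals the unrevealed point of $A$ closest to $v$, or reports that there is none.

The set $N(y)$ is found with $M$ queries, taking $A$ to be the pairs earlier than $y$.

To find $T(v)$, let $A$ be the pairs that reach $v$ and have fewer than $M$ *revealed* blockers at $v$. Repeat this query until it reports none. To see that this works, note that a point with at least $M$ blockers has at least $M$ blockers in $T(v)$, namely its $M$ earliest ones. These would be revealed before it. So every answer belongs to $T(v)$. At the end, $T(v)$ is exactly the set of revealed points that reach $v$ and have fewer than $M$ revealed blockers.

The search first finds $N(x)$. From each earlier neighbor of $x$ in $H$, it explores the component that exists just before $x$ is inserted. To process a vertex $v$, it finds $T(v)$ and then $N(y)$ for all $y\in T(v)\cup\{v\}$. This determines all edges at $v$. An exploration is abandoned as soon as the answers show that the total weight of its processed vertices, including $v$, exceeds $\Lambda$. Each exploration reveals at most $\Lambda+M\Lambda$ points. The whole search therefore reveals at most

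$$1+M+M(\Lambda+M\Lambda)\le L$$

points.

For a finite set $U\ni x$, run the search on $U$ alone. Let $\varphi(U,x)=1$ if it reveals all of $U$ and returns score 1, and let $\varphi(U,x)=0$ otherwise. Each query *sweeps* the part of $A$ closer to $v$ than its answer, or all of $A$ if there is no answer. Let $u_b(U,x)$ be the $\nu_b$-measure of the union of the swept sets.

By induction on the queries, the search on a larger set reveals exactly $U$ and returns 1 if and only if $\varphi(U,x)=1$ and no other point is swept. Summing over the possible revealed sets, we obtain for integers $s\ge L$

$$f_\sigma(s)=\sum_{\mathbf j}\prod_b\binom{s}{j_b}\int\sum_{x\in U}\varphi(U,x)\prod_b\big(1-u_b(U,x)\big)^{s-j_b}\,d\nu^{\mathbf j}(U).\tag{8}$$

Here $\mathbf j$ ranges over nonnegative integer vectors with $1\le\sum_bj_b\le L$, and $\nu^{\mathbf j}=\prod_b\nu_b^{\otimes j_b}$.

The right side of (8) is analytic for $\operatorname{Re}s>L$, with $0^w=0$ when $\operatorname{Re}w>0$. We use it to extend $f_\sigma$. Let $t=\lfloor\operatorname{Re}s\rfloor$. For integers $0\le a<L$,

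$$\frac{|s-a|}{t-a}\le\frac{2|s-a|}{\operatorname{Re}s-a}\le\frac{2|s-L|}{\operatorname{Re}s-L}.$$

Also $|(1-u)^{s-j}|\le(1-u)^{t-j}$. All terms of (8) at the integer $t$ are nonnegative, so comparing term by term gives

$$|f_\sigma(s)|\le\left(\frac{2|s-L|}{\operatorname{Re}s-L}\right)^{L}f_\sigma(t).\tag{9}$$

### E. The forecasts are accurate

Consider $G(z)=z^Lf_\sigma(L+z(B-L))$ on the disc $|z-1|<1$. On this disc $|z|^2<2\operatorname{Re}z$. Moreover, the integer $t$ in (9) is at most $2B$, so $f_\sigma(t)\le2n$. Thus $|G|\le2n\,4^L$.

The function $\Pi$ is a Blaschke product for the disc. It has simple zeros $z_1,\dots,z_k$ and modulus 1 on the boundary. Integrate $G(z)\Pi(1)/((z-1)\Pi(z))$ over circles centered at 1, with radius tending to 1. The residue theorem gives

$$\Big|G(1)-\sum_j\alpha_jG(z_j)\Big|\le2n\,4^L\prod_j(1-jh)\le2n\,4^Le^{-hk^2/2}\le2ne^{-L},$$

because $hk^2\ge5L$. The coefficients satisfy

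$$|\alpha_j|\le\frac1{|\Pi'(z_j)|}\le2jh\prod_{i\ne j}\frac{i+j}{|i-j|}=jh\,\frac{(k+j)!}{j!\,j!\,(k-j)!}\le9^k\le n^{0.22}.$$

Since $G(1)=f_\sigma(B)$ and $z_j<1$, inequality (6) now implies

$$\mathbb E\max_\sigma|\hat f_\sigma-f_\sigma(B)|\le2ne^{-L}+2kn^{0.82}=O(\mathcal E).\tag{10}$$

Let $Z'$ be the full run of $\hat\sigma$ on fresh tables. Then $\mathbb E\,Y(Z')=\mathbb E f_{\hat\sigma}(B)$. By (7), (10) and (5),

$$R^*\le\mathbb E\,\Phi(Z')+O(\mathcal E).\tag{11}$$

### F. The cost of the pilot

Steps 1 and 2 cost

$$\sum_ic_i(g_i+m_i)\le K\,(n/\lambda+\sqrt n+ns_k/B)=O(Kn/\sqrt\lambda).$$

Step 3 tests a pair $(y,v)$ only if $y$ reaches $v$ and $v\in N(y)$ in some run. Fix $y$, omit it from its table, and let $v$ be the $j$th entry of table $i$. Then $v$ must be among the $M$ points closest to $y$ out of the first $j$ entries and the $g_i$ landmarks of $S_i$. This has probability at most $M/(g_i+j)$. Each $y$ therefore needs $O(K\ln\lambda)$ tests in expectation. So the total cost $C_0$ of steps 1–3 has expectation $O(\mathcal E)$.

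The pilot milestones also remain in the roadmap. Let $P$ be the set of all of them, and let $D$ be the number of fresh entries disturbed by $P$. By (4), $\mathbb E D=O(\mathcal E)$. An undisturbed entry has the same set $N(y)$ with or without $P$. Hence at most $2MD$ edge changes turn the combined roadmap into the disjoint union of the roadmaps of $P$ and $Z'$.

If $C_0\le n$, the budget cuts off at most $C_0+1$ milestones at the end of $Z'$. By the edge property, $S_{\rm for}$ then earns at least $\Phi(Z')-4MD-C_0-1$. If $C_0>n$, this bound is negative and holds trivially. With (11), we have proved the following.

**Theorem 1.** *For every $d,M\ge1$ there is a constant $C$ with the following property. Let $n\ge16$, and let $K$ samplers have fixed densities in $\mathbb R^d$ and known fixed costs in $[1,\sqrt n]$. For every norm, free space and $D_{\max}$, the expected total reward $R$ of $S_{\rm for}$ with budget $n$ satisfies*

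$$R^*-R\le C\,\frac{K^2\,n\ln\ln n}{\sqrt{\ln n}} .$$

The theorem covers the whole construction of the roadmap and assumes nothing about how milestones affect later rewards. Every fixed-weight hybrid is a policy, so it also gives the kind of guarantee asked for in [1], although for a different sampler.

## VI. LIMITS OF HYBRID SAMPLING

We now show that the rate is nearly optimal. Fix $M\ge2$, Euclidean $\mathbb R^d$ with $d\ge4$, and two samplers of unit cost. Let the integer $n$ tend to infinity. We keep $\lambda=\ln n$, put $\delta=n/\lambda^2$, and reuse the other auxiliary letters. Constants may depend on $M$.

The first sampler will improve with use, so that dividing the budget is costly. The second will be slightly better or slightly worse than the first, according to parities that a small sample cannot detect.

### A. Environments made of sites

Take a finite set of *sites* and any symmetric visibility relation on them. Perturb the sites slightly so that their distances are distinct. Some sites have two *versions*, placed so close together that the choice of version affects no comparison of distances between sites. The two versions may have different visibility, and each instance uses only one of them. We arrange that no three of all these points are collinear.

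Scale the set to diameter less than $D_{\max}$. For each pair that should not see each other, put a tiny obstacle on its segment, away from all other segments. Finally, replace each point by a still smaller ball. A sampler picks a site and returns a uniform point of its ball, so it has a density.

The milestones at one site are always connected, because each is joined to its nearest predecessor there. Given the versions, the rewards depend only on the sequence of sites.

Our environment consists of *pieces* that cannot see each other and are far apart compared with their diameters. The total reward is then the sum of the rewards that the pieces would earn alone. The two samplers use different pieces. Write $\Phi_i(t)$ for the reward of the first $t$ draws of $S_i$.

### B. A piece that computes a parity

This piece, called a *gadget*, depends on bits $b_0,\dots,b_\ell\in\{\pm1\}$, where $\ell$ is large.

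**The network.** For $1\le a\le\ell$, ring $a$ is the cycle of eight points $(a,y,z)\in\mathbb Z^3$ with $\max(|y|,|z|)=1$. For odd $a$, its entrances are $(a,\pm1,0)$ and its exits are $(a,0,\pm1)$. For even $a$ the roles are exchanged. Join each exit to the entrance of the same sign in the next ring. A corner $(a,y,z)$ is *dead* if $yz\ne b_a$. Passing through ring $a$ while avoiding dead corners multiplies the sign by $b_a$.

Join the positive exit of ring $\ell$ to the positive entrance of ring 1 by a lattice path of length $O(\ell)$ that is otherwise disjoint from the rings. Delete one edge $uv$ of this path. Then $u$ and $v$ are joined by a path avoiding dead corners if and only if

$$\chi:=b_1\cdots b_\ell=1 .$$

Take the product of this graph with a path on $r=\lceil\ln\ell\rceil$ vertices, obtaining a subgraph of $\mathbb Z^4$. Restore $uv$ at height 1 only. Call this edge the *probe*, and its ends $U$ and $V$. All other edges are *ordinary*.

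**The sites.** Lattice vertices are sites of level 0. On each ordinary edge, put a pair of level-1 sites at $2/5$ and $3/5$ of its length. Repeat in each of the three resulting intervals, and continue to a constant level $h$. The probe gets just one pair, $A$ near $U$ and $A'$ near $V$. Apart from higher-level sites on its own edge, the two sites closest to a member of a pair are first its partner and then the near end of its interval.

Sites on a common ordinary edge see each other unless one is a copy of a dead corner. Also $A$ sees $U$, and $A'$ sees $V$. The sites $A$ and $A'$ see each other if and only if $b_0=-1$. No other pairs see each other. We implement this by giving two versions to $A'$ and to each corner site. The environment then does not depend on the bits, and each draw reveals at most one bit.

**Connections along edges.** Let milestones arrive by independent Poisson clocks, of rate $\omega_j$ at level $j$ and rate $1/200$ at $A$ and $A'$. Consider an ordinary edge with no dead end. Suppose that all its sites are hit by time 1, each level being completed before the next begins.

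In each interval, the site of the pair that is hit first links to its near end. The other site links to the first. If the first site then holds only one milestone, the other also links to its own near end, because $M\ge2$. So the ends of the interval are connected if the first two arrivals of the pair are at different sites. Otherwise they are connected provided that the ends of one particular subinterval are. Following these subintervals gives $h$ independent trials of success probability $1/2$.

Call the edge *sound* if the timing condition holds and some trial succeeds. Choose $h$ large, and then choose $\omega_h,\dots,\omega_0$ successively large. We can thus make the probability of being unsound at most a constant $\eta$ with $3\eta^{1/7}=10^{-3}$. Edges without common ends are sound independently. The total clock rate is $\omega=\Theta(\ell\ln\ell)$.

If $\chi=1$, then $U$ and $V$ are the bottom corners of a $P\times r$ grid without dead vertices, where $P=O(\ell)$. If sound edges do not connect them, a dual path of unsound edges runs from the bottom of the grid to another side. A dual path starting at the $i$th bottom edge has length at least $\min(r,i,P-i)$. There are at most $3^t$ such paths of length $t$, and each crosses at least $t/7$ edges without common ends. The failure probability is therefore at most

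$$\sum_{i=1}^{P-1}2\cdot10^{-3\min(r,i,P-i)}\le0.008+2P\,10^{-3r}\le0.01 .$$

**The effect of the probe.** Run the clocks to a time $t$. Let $D$ be the reward with $b_0=-1$ minus the reward with $b_0=1$, for the same arrivals. Only the first edge between $A$ and $A'$ affects components, so $|D|\le2$.

Let $t\ge t_1:=2000$, and take $\omega_0$ large. With probability at least $0.96$, all of the following hold:

- $U$ and $V$ each hold at least $M$ milestones at time 1;
- if $\chi=1$, they are connected at time 1;
- neither $A$ nor $A'$ is hit by time 1;
- both are hit by time $t_1$.

Assume these events. By symmetry, suppose that $A$ is hit first, so that it links to $U$. Consider the first milestone at $A'$.

If $A$ then holds at least $M$ milestones, $A'$ never links to $V$. Making $A$ visible changes this milestone from Type 1 to Type 2 and changes no other reward. So $D=-1$ for both values of $\chi$.

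If $A$ holds fewer than $M$ milestones, this milestone links to $V$. When $\chi=1$, its edges to $A$ are redundant and $D=0$. When $\chi=-1$, they merge two components that can never otherwise meet, and $D=1$.

Unconditionally, the second case has probability $1-2^{1-M}\ge1/2$. The exceptional event changes each expectation by at most $3\cdot0.04$. Hence

$$\mathbb E[D\mid\chi=-1]-\mathbb E[D\mid\chi=1]\ge\tfrac12-0.24>\tfrac14 .$$

For uniform bits, let $\psi(t)$ be the expected reward given $b_0\cdots b_\ell=1$ minus the expected reward given $b_0\cdots b_\ell=-1$. This is half the difference just displayed. Thus

$$|\psi(t)|\le2\ \text{ for all }t,\qquad\psi(t_1)\ge\tfrac18.\tag{12}$$

### C. Hiding the parity

We give each gadget a random load, chosen so that small samples carry almost no information. Put $k=\lceil2\lambda\rceil$, $q=\lceil\sqrt k\rceil$ and $\ell=4q$. For $i\in\{q\}\cup\{2q,\dots,k\}$, define

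$$x_i=(i/q)^2,\qquad\tau_i=c\,(-1)^i\binom{2k}{k+i}\frac{p(i)}{i^{2\ell}},\qquad p(i)=\prod_{0\le a<2q,\ a\ne q}(i^2-a^2).$$

Choose $c$ so that $\sum_i|\tau_i|=1$ and $\tau_q>0$. Note that $x_q=1$ and $x_i\le k$.

For $\ell\le j\le k$, the polynomial $p(i)\,i^{2(j-\ell)}$ is even and has degree less than $2k$. It vanishes at 0 and at the omitted indices. Its $2k$th finite difference is zero, so

$$\sum_i\tau_ix_i^j=0\qquad(\ell\le j\le k).\tag{13}$$

We have $|p(q)|\ge q!\,(q-1)!\,q^{2q-1}\ge e^{-2q}q^{4q-2}$. For $i\ge2q$ we have $|p(i)|\le i^{4q-2}$, and so $|\tau_i|\le e^{2q}(q/i)^{4q+2}$. It follows that

$$\sum_{i\ge2q}x_i|\tau_i|\le k\,(e^2/16)^q=o(1),\qquad\tau_q=1-o(1).\tag{14}$$

Under hypothesis $\pm$, a gadget chooses $i$ with probability $|\tau_i|$. It then chooses uniform bits subject to $b_0\cdots b_\ell=\pm\operatorname{sign}\tau_i$.

Suppose that it receives a Poisson number of draws with mean $y_i=x_i/20$. Any $\ell$ of the bits are uniform, so an observation of at most $\ell$ draws has the same likelihood under both hypotheses. The total variation distance between the two observation laws is therefore at most

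$$\sum_{a>\ell}\Big|\sum_i\tau_ie^{-y_i}\frac{y_i^a}{a!}\Big|\le\sum_{j>k}\frac{(k/10)^j}{j!}\le e^{-k}\le n^{-2}.\tag{15}$$

The first inequality follows by expanding $e^{-y_i}$ and using (13) to cancel all powers up to $k$.

### D. The first sampler

Let $\theta\ge5M$ be a large constant. Take $\lceil n/\lambda^2\rceil$ pieces, each containing $\lceil\lambda^2/\theta\rceil$ clusters of $n^3$ sites. The total number of clusters is $N=(1+o(1))n/\theta$. Each cluster's diameter is smaller than its distance to any other cluster. Two sites of a piece see each other exactly when they lie in different clusters. Sampler $S_1$ is uniform over these sites.

Below, "with high probability" means with probability $1-O(n^{-1/2})$. Let $C_j(t)$ count the draws among the first $t$ that find fewer than $j$ earlier milestones in their cluster. Changing one draw changes $C_j(t)$ by at most 1. With high probability, no site is repeated, and $C_1(t)$ and $C_M(t)$ are within $\delta$ of their means for all $t\le n$. Assume this, and write $I(t)=t-\Phi_1(t)$ for the number of unrewarded draws.

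A draw into an empty cluster of a nonempty piece is not of Type 1. There are no more Type 3 draws than Type 1 draws. Since $t-\mathbb EC_1(t)\le t^2/(2N)$, we get $\Phi_1(t)\le t^2/N+O(\delta)$. As $I$ is nondecreasing,

$$I(t)\ge\min(t/2,N/4)-O(\delta).$$

A draw that finds at least $M$ milestones in its cluster is of Type 1. Hence $I(n)\le MN$ and $I(n)-I(t)\le C_M(n)-C_M(t)$.

For $t\le n/(8M)$, we have $(t/n)I(n)\le\min(t/4,N/8)$, and therefore

$$I(t)-\tfrac tnI(n)\ge\min(t/4,N/8)-O(\delta).$$

For $t\ge n/(8M)$ and large $\theta$, a Chernoff bound gives $\Pr[\mathrm{Bin}(t,1/N)<M]\le1/(9\theta)$. In this range,

$$I(t)-\tfrac tnI(n)\ge(n-t)\Big(\frac N{4n}-\frac1{9\theta}\Big)-O(\delta).$$

Combining the two ranges, for all $t\le n$,

$$\Phi_1(t)\le\tfrac tn\Phi_1(n)-\frac{\min(t,n-t)}{9\theta}+O(\delta).\tag{16}$$

The same estimates show that $R_1=\mathbb E\Phi_1(n)$ lies between $n/2$ and $n-n/(5\theta)$.

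We also need concentration. Replace $n$ by a Poisson number of draws with mean $n$. The pieces become independent, and the reward has variance $n\lambda^{O(1)}$. The replacement changes the reward by at most the change in the number of draws. By Chebyshev's inequality, $\Phi_1(n)=R_1+O(\delta)$ with high probability.

### E. The second sampler

Put $\alpha=1/(40\theta)$ and $N_1=\omega t_1=\Theta(\sqrt\lambda\ln\lambda)$. Take $G=\lfloor\alpha n/N_1\rfloor$ gadgets, chosen independently under the same hypothesis. In a gadget with index $i$, each site receives weight $t_1x_i/n$ times its clock rate. By (14), the total gadget weight $W$ has mean $\bar w=\alpha+o(1)$. Its variance is at most $\lambda^{O(1)}/n$.

Add $n^3$ single-site pieces that share a weight $\beta$ equally. Add one more single-site piece of weight $1-\beta-\bar w$. Sampler $S_2$ picks sites in proportion to their weights, whose sum is $\zeta=1+W-\bar w$.

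Suppose we make a Poisson number of draws with mean $n\zeta$. Then the pieces are independent, and a gadget with index $i$ runs to clock time $t_1x_i$. Let $\gamma_\pm\in[0,\bar wn]$ be the expected total gadget reward under the two hypotheses. By (12) and (14),

$$2\Delta:=\gamma_+-\gamma_-=G\sum_i\tau_i\psi(t_1x_i)\ge G/10 .$$

The single-site pieces contribute $\beta n+O(1)$ in expectation. Choose $\beta$ so that

$$\beta n+(\gamma_++\gamma_-)/2=R_1 .$$

Our bounds on $R_1$ ensure that $0\le\beta\le1-\bar w$. Both the reward and the number of draws have variance $n\lambda^{O(1)}$, including the randomness of the instance. As before, with high probability,

$$\Phi_2(n)=R_1\pm\Delta+O(\delta).\tag{17}$$

With high probability, $|\zeta-1|\le\lambda^{-2}$ and none of the $n^3$ single sites is repeated. By McDiarmid's inequality, we may also assume that the numbers of draws of each kind stay within $\delta$ of their conditional means. Then $\Phi_2(t)=\beta t+\Psi(t)+O(\delta)$, where the gadget reward $\Psi$ is nondecreasing and $0\le\Psi(t)\le2\alpha t+O(\delta)$. Now $\Psi(t)-\frac tn\Psi(n)$ is at most both $\Psi(t)$ and $(1-\frac tn)\Psi(n)$. So for all $t\le n$,

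$$\Phi_2(t)\le\tfrac tn\Phi_2(n)+2\alpha\min(t,n-t)+O(\delta).\tag{18}$$

### F. Comparing the hypotheses

Consider any policy. We may assume that it makes $n$ draws, since it may be given the environment and rewards are nonnegative. Let $T$ of these draws come from $S_2$. By (16)–(18), its reward is, with high probability, at most

$$R_1\pm\tfrac Tn\Delta-2\alpha\min(T,n-T)+O(\delta).\tag{19}$$

Let $m=\lfloor n/(40N_1)\rfloor$. A Poisson sample from $S_2$ with mean size $\zeta n/(20N_1)$ gives each gadget the load used in (15). Its laws under the two hypotheses are thus within $Gn^{-2}$ in total variation. It contains at least $m$ draws with probability $1-o(1)$. So the laws of the first $m$ draws of $S_2$ are within $o(1)$.

The event $T<m$ is determined by these draws, the draws of $S_1$ and the policy's own randomness. Hence

$$\Pr\nolimits_+[T<m]+\Pr\nolimits_-[T\ge m]\ge1-o(1).$$

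Under hypothesis $+$, the average of $\hat R$ over instances is at least $R_1+\Delta-O(\delta)$. By (19), the average of $\hat R-R$ is at least

$$(\Delta/2)\Pr\nolimits_+[T<m]-O(\delta).$$

Under hypothesis $-$, we have $\hat R\ge R_1$, and the average of $\hat R-R$ is at least

$$\min(2\alpha m,\Delta/2)\Pr\nolimits_-[T\ge m]-O(\delta).$$

Both $m$ and $\Delta$ are $\Omega(n/N_1)$, whereas $\delta=o(n/N_1)$. This proves the following.

**Theorem 2.** *Let $M\ge2$, $d\ge4$ and $D_{\max}>0$. There is a constant $c>0$ such that, for every sufficiently large integer $n$, some environment in Euclidean $\mathbb R^d$ has the following property. For every policy, even one that knows the environment, there are two unit-cost samplers, with densities not given to the policy, for which*

$$\hat R-R\ge\frac{c\,n}{\sqrt{\ln n}\,\ln\ln n}.$$

Taking $\gamma=n^{-1/2}$ in (1) would give $\hat R-R=O(\sqrt n)$. Theorem 2 shows that no hybrid sampler has such a guarantee over whole roadmaps.

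## VII. CONCLUSION AND FUTURE WORK

Hybrid sampling can compete with every sampling policy even though milestones affect later rewards. For two unit-cost samplers with fixed densities, $M\ge2$ and $d\ge4$, the optimal worst-case regret is $n/(\ln n)^{1/2+o(1)}$. This rate is the same whether the benchmark is the best single sampler, the best fixed-weight hybrid or the best adaptive policy.

The bounds differ by a factor of order $(\ln\ln n)^2$. We have not determined the best dependence on $K$, or the rate when $M=1$ or $d<4$. The sampler $S_{\rm for}$ is not yet practical: it searches over superpolynomially many schedules, and our constant grows exponentially with $d$. It would be useful to obtain the same guarantee with an efficient search, and to allow costs that change as the roadmap grows.
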